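# The Validation Curve of a Linear Network: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**We reexamine the theorem of Baldi and Chauvin (1991) on the validation error of a single layer linear autoassociator trained by gradient descent. As in their model, both samples have the same signal covariance, the noise is uncorrelated with the signal and diagonal in its eigenbasis, and no mode oscillates. One clause of the theorem asserts a unique minimum when the initial weights are small and the validation noise exceeds the training noise in every direction. This clause fails for two units and zero initial weights, so the theorem cannot be proved as stated. We show that the clause holds if the convergence rates of the $n$ modes are within a factor of 2 of one another, and that no weaker condition on the rates alone suffices. The other clauses (monotone decrease, the bounds on the stopping time, and the bound $n$ on the number of minima) hold under their original hypotheses, even for nondiagonal initial weights. The proofs use only elementary calculus.**

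## 1 Introduction

Training is often halted as soon as the error on a validation set starts to rise. When does this rule find the best weights? Baldi and Chauvin (1991) studied the question for a linear network learning the identity from noisy patterns. Their main theorem says that, from small initial weights, the validation curve decreases if the validation noise is no larger than the training noise in any direction, and has a unique minimum if it is larger in every direction. It also bounds the best stopping time, and allows at most $n$ local minima in general. Their argument for uniqueness is an induction on $n$ involving derivatives of arbitrarily high order. Their count of minima uses total positivity (Karlin 1968).

We do not prove this theorem at its stated strength, because the uniqueness clause is false. We give a counterexample that can be checked by hand, identify the weakest condition on the convergence rates that restores the clause, and prove the corrected theorem. One monotone function replaces the induction on $n$, and Rolle's theorem replaces total positivity.

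The mechanism of the counterexample is known. Heckel and Yilmaz (2020) showed that, in linear regression started from zero, U-shaped errors evolving at different speeds can add up to a double descent. Olmin and Lindsten (2024) gave necessary conditions for this effect in decoupled two layer linear networks. Sandhu (2026, Corollary 10.2) places the optimal stop for least squares gradient flow between the extreme stops of the individual modes, and also treats the shape of the curve. We have seen only part of that corollary and claim no priority over it. Oscillating validation curves already appear in Chauvin (1991), and in Baldi and Chauvin (1991) outside the hypotheses of the uniqueness clause. We know of no earlier correction of that clause.

Our sign arguments for the monotone cases and the stopping time are essentially those of Baldi and Chauvin. Multiplying by an exponential before differentiating is the classical device behind Descartes' rule of signs (Laguerre 1883). Letting each term of a sum dominate in turn is a standard way to show that this rule is sharp (on its sharpness, see Albouy and Fu 2014).

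Section 2 computes the validation curve. Section 3 states the corrected theorem, the counterexample, and a converse. The general proofs are collected in the Appendix.

## 2 Formal Setting

**2.1 Training.** An $n\times n$ matrix $W$ is trained to recover a centered signal $x$ from $x+\xi$, where $\xi$ is centered noise. The error on a sample is the average of $\|x-W(x+\xi)\|^2$. Signal and noise are uncorrelated in both the training and the validation sample. In a fixed orthonormal basis $e_1,\dots,e_n$, the signal covariance is $C=\mathrm{diag}(\lambda_i)$ in both samples, with $\lambda_i>0$. The noise covariance is $N=\mathrm{diag}(\nu_i)$ for training and $\mathrm{diag}(\nu_i')$ for validation.

Gradient descent takes the form $W^{k+1}=W^k-\eta[W^k(C+N)-C]$, and we assume $0<\eta(\lambda_i+\nu_i)<1$ for every $i$. Put

$$a_i=1-\eta(\lambda_i+\nu_i),\qquad r_i=-\log a_i>0,\qquad w_i=\frac{\lambda_i}{\lambda_i+\nu_i},\qquad v_i=\frac{\lambda_i}{\lambda_i+\nu_i'}$$

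We call $r_i$ the *rate* of mode $i$. Since $W^{k+1}e_i=a_iW^ke_i+\eta\lambda_ie_i$, we have

$$W^ke_i=w_ie_i-a_i^k\,(w_ie_i-W^0e_i) \tag{2.1}$$

The matrix $W^0$ need not be diagonal. We write $\alpha_i=\langle e_i,W^0e_i\rangle$ for its diagonal entries.

**2.2 Validation.** The validation error is $E^V(W)=\sum_i\left[\lambda_i\|e_i-We_i\|^2+\nu_i'\|We_i\|^2\right]$. Completing the square gives

$$E^V(W)=\sum_i\frac{\lambda_i\nu_i'}{\lambda_i+\nu_i'}+\sum_i(\lambda_i+\nu_i')\,\|We_i-v_ie_i\|^2 \tag{2.2}$$

Thus training carries the $i$th diagonal weight from $\alpha_i$ toward $w_i$, while its best value for validation is $v_i$. Substituting equation 2.1 and writing $E^V(k)$ for $E^V(W^k)$, we get

$$E^V(k)=E^V(\infty)+\sum_i\left(Q_ie^{-2r_ik}-2P_ie^{-r_ik}\right) \tag{2.3}$$

where

$$P_i=(\lambda_i+\nu_i')(w_i-v_i)(w_i-\alpha_i),\qquad Q_i=(\lambda_i+\nu_i')\,\|w_ie_i-W^0e_i\|^2 \tag{2.4}$$

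Following Baldi and Chauvin, we use equation 2.3 to define $E^V$ for all real $k\ge0$. Everything below concerns the sign of

$$F(k)=\frac12\frac{dE^V}{dk}=\sum_i r_i\left(P_ie^{-r_ik}-Q_ie^{-2r_ik}\right) \tag{2.5}$$

## 3 Validation Analysis

The initial weights are called *small* if

$$\alpha_i\le\min(w_i,v_i)\quad\text{for every } i \tag{3.1}$$

This holds for $W^0=0$, and for every matrix of sufficiently small norm. The corrected theorem is the following.

**Main result.**

1. *If the initial weights are small and $\nu_i'\le\nu_i$ for every $i$, then $E^V$ is nonincreasing.*

2. *If the initial weights are small and $\nu_i'>\nu_i$ for every $i$, then the times $t_i=r_i^{-1}\log(Q_i/P_i)$ are well defined and nonnegative. The function $E^V$ strictly decreases before $\min_i t_i$ and strictly increases after $\max_i t_i$. It therefore attains its minimum, and every local minimizer $k^{\rm opt}$ satisfies*
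$$\min_i t_i\le k^{\rm opt}\le\max_i t_i \tag{3.2}$$

3. *Suppose that, in addition to the hypotheses of statement 2,*
$$\max_i r_i\le2\min_i r_i \tag{3.3}$$
*Then $E^V$ strictly decreases to a unique minimum and strictly increases afterward. Each derivative of order $p\ge1$ has exactly one zero in $[0,\infty)$, which is simple, and exactly one extremum in $(0,\infty)$.*

4. *For arbitrary initial weights and noise variances, $E^V$ is constant or has at most $n$ local minima.*

Baldi and Chauvin assert these conclusions for diagonal $W^0$, but without hypothesis 3.3. In their notation $A_i=2r_iP_i$ and $B_i=-2r_iQ_i$, so equation 3.2 is exactly their bound on the stopping time.

Statements 1–3 follow from a classification by which of $w_i$, $\alpha_i$, $v_i$ lies between the other two, equality being allowed.

a. If $w_i$ lies between $\alpha_i$ and $v_i$ for every $i$, then $E^V$ is nonincreasing.

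b. If $W^0$ is diagonal and $\alpha_i$ lies between $v_i$ and $w_i$ for every $i$, then $E^V$ is nondecreasing.

c. If $v_i$ lies between $\alpha_i$ and $w_i$, with $v_i\ne w_i$, for every $i$, then the conclusions of statement 2 hold. Under hypothesis 3.3, so do those of statement 3.

Indeed, statement 1 assumes $\alpha_i\le w_i\le v_i$, and statement 2 assumes $\alpha_i\le v_i<w_i$. These three cases also cover the six listed by Baldi and Chauvin, with hypothesis 3.3 added to the two that claim a unique minimum.

**A counterexample.** Take $n=2$, $W^0=0$, $\eta=0.01$, and

$$(\lambda_1,\lambda_2)=(4,1),\qquad(\nu_1,\nu_2)=(46,1),\qquad(\nu_1',\nu_2')=(96,3)$$

Actual samples have these covariances. For training, use the eight pairs $(x,\xi)=(\pm2\sqrt{\lambda_i}\,e_i,0)$ and $(0,\pm2\sqrt{\nu_i}\,e_i)$, and for validation replace $\nu_i$ by $\nu_i'$. All the hypotheses of the original uniqueness clause are met.

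Here $a_1=0.5$, $a_2=0.98$, and $w_i=2v_i$, so equations 2.1 and 2.2 give

$$E^V(k)=4.59+0.16\,(1-2\cdot0.5^k)^2+0.25\,(1-2\cdot0.98^k)^2$$

Using $0.5<0.98^{34}<0.51$, we find:

| $k$ | 0 | 1 | 2 | 34 | $\infty$ |
|---|---|---|---|---|---|
| $E^V(k)$ | 5 | 4.8204 | 4.8419… | less than 4.7501 | 5 |

The curve falls, rises, falls, and rises again. It has one local minimum in $(0,2)$ and another in $(2,\infty)$. The second is deeper, because $E^V>4.80$ on $[0,2]$. The uniqueness of the minimum, the uniqueness of the zero of $dE^V/dk$, and the optimality of stopping at the first rise therefore all fail. The inequalities are strict, so they persist for every sufficiently small $W^0$.

The faulty step in the original proof is equation 4.11 of that paper. After a positive factor is canceled, it requires an index $j$ with

$$\max_{i\ne j}\frac1{r_i}\le\frac1{r_j}\le\min_{i\ne j}\frac1{r_i}$$

This is deduced there from the ordering of the $a_i$, but it holds only when all the rates are equal.

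The example is an instance of a general fact.

**Converse.** *Fix $\eta>0$ and positive numbers $r_1,\dots,r_n$. Suppose that $m$ of them can be listed so that each is more than twice the next. Then there are variances $\lambda_i>0$ and $\nu_i'>\nu_i>0$, giving these rates, for which the validation curve started at $W^0=0$ has at least $m$ local minima.*

Taking $m=2$ shows that a list of rates guarantees the uniqueness clause, for all admissible data, *if and only if* it satisfies hypothesis 3.3. Taking $m=n$ shows that the bound in statement 4 is attained even under the hypotheses of statement 2.

We add three remarks. First, if $s_-$ and $s_+$ are the least and greatest of the input variances $\lambda_i+\nu_i$, hypothesis 3.3 reads $s_+\le2s_--\eta s_-^2$. Second, a particular curve can have a single minimum without this hypothesis, for instance when all the $t_i$ coincide. Third, in statement 3 the best integer time is $\lfloor k^{\rm opt}\rfloor$ or $\lceil k^{\rm opt}\rceil$, so keeping the last iterate before the first rise is optimal. The minimum sits at the endpoint $k=0$ only when every $t_i$ vanishes.

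## 4 Conclusion

In this model, small initial weights and excess validation noise in every direction confine the best stopping time to an explicit interval. They do not prevent as many as $n$ local minima inside it. The rates alone guarantee a single minimum exactly when they differ by a factor of at most 2. For more widely spread rates, the whole interval 3.2 may have to be examined. We have not studied how often multiple minima occur for randomly drawn samples.

## Appendix: Mathematical Proofs

**Case a.** Equation 2.4 gives $P_i\le0\le Q_i$, so $F\le0$.

**Case b.** For diagonal $W^0$, we have $Q_i-P_i=(\lambda_i+\nu_i')(w_i-\alpha_i)(v_i-\alpha_i)\le0$. Thus $0\le Q_i\le P_i$, and $F\ge0$ because $e^{-2r_ik}\le e^{-r_ik}$.

**Case c.** The numbers $w_i-v_i$ and $w_i-\alpha_i$ have the same sign, and

$$0<|w_i-v_i|\le|w_i-\alpha_i|\le\|w_ie_i-W^0e_i\|$$

Hence $0<P_i\le Q_i$ and $t_i\ge0$. The $i$th term of $F$ equals $r_iP_ie^{-r_ik}\left(1-e^{-r_i(k-t_i)}\right)$, which has the sign of $k-t_i$. So $F<0$ before $\min_i t_i$ and $F>0$ after $\max_i t_i$. This gives the conclusions of statement 2.

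Now assume hypothesis 3.3 and let $\rho=\max_i r_i$, so that $r_i\le\rho\le2r_i$ for every $i$. For $p\ge1$, consider

$$G_p(k)=\frac{(-1)^{p-1}}2\,e^{\rho k}\,\frac{d^pE^V}{dk^p}=\sum_i r_i^p\left[P_ie^{(\rho-r_i)k}-2^{p-1}Q_ie^{-(2r_i-\rho)k}\right]$$

Every bracket has a nonnegative derivative, and a bracket with $r_i=\rho$ has a positive one. Thus $G_p'>0$. Every bracket is also nonpositive at $k=0$ (negative if $p\ge2$) and positive for large $k$. So $G_p$ has exactly one zero in $[0,\infty)$. This zero is simple, and it is positive if $p\ge2$.

For $p=1$, this says that $E^V$ decreases to a unique minimum and then increases. The zero of $G_{p+1}$ is the unique interior extremum of the $p$th derivative. This gives the conclusions of statement 3.

**The number of minima.** A sum of $q\ge1$ real exponentials, with distinct exponents and nonzero coefficients, has at most $q-1$ real zeros. This is clear for $q=1$. For larger $q$, divide by one of the exponentials and differentiate. The result is such a sum with $q-1$ terms, and by Rolle's theorem at most one zero has been lost.

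Therefore, unless $E^V$ is constant, $F$ has at most $2n-1$ zeros, and all local minima are strict. Suppose there are $m$ of them. At least $m-1$ lie in $(0,\infty)$, and there is a local maximum between any two consecutive ones. This yields $2m-2$ zeros of $F$, so $m\le n$. The main result is proved. ∎

**The converse.** We first show that any numbers $0<P_i<Q_i$ arise from $W^0=0$, with the prescribed rates, provided $Q_i-P_i<s_i$, where $s_i=(1-e^{-r_i})/\eta$. Set

$$w_i=\sqrt{\frac{Q_i-P_i}{s_i}}\in(0,1),\qquad\lambda_i=w_is_i,\qquad\nu_i=(1-w_i)s_i,\qquad\nu_i'=\nu_i+\frac{P_i}{w_i^2}$$

These variances give the rates $r_i$. For $W^0=0$, the two coefficients in equation 2.4 are $w_i^2(\nu_i'-\nu_i)=P_i$ and $w_i^2(\lambda_i+\nu_i')=w_i^2s_i+P_i=Q_i$, as required. Multiplying all the $P_i$ and $Q_i$ by a small positive constant does not affect the sign of $F$, so the proviso can be ignored.

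Let $J$ index the $m$ listed rates. Put $\gamma_i=1$ for $i\in J$ and $\gamma_i=1/n$ otherwise. With $R=2\max_i r_i$ and $T>0$, choose

$$r_iP_i=\gamma_i\,e^{-T(R-r_i)^2},\qquad r_iQ_i=\gamma_i\,e^{-T(R-2r_i)^2}$$

Then $0<P_i<Q_i$. For $\sigma\le R$, completing the square in the exponents gives

$$e^{T(R^2-\sigma^2)}\,F\big(2T(R-\sigma)\big)=\sum_i\gamma_i\left[e^{-T(r_i-\sigma)^2}-e^{-T(2r_i-\sigma)^2}\right]$$

As $T\to\infty$, the right side tends to

$$\sum_{i:\,r_i=\sigma}\gamma_i-\sum_{i:\,2r_i=\sigma}\gamma_i$$

No listed rate is exactly twice another, and the indices outside $J$ have total weight less than 1. For each $j\in J$, the limit is therefore negative at $\sigma=2r_j$ and positive at $\sigma=r_j$.

Fix $T$ large enough that all these $2m$ signs are attained. Then $F$ is negative at the left end and positive at the right end of each interval

$$\big[\,2T(R-2r_j),\ 2T(R-r_j)\,\big],\qquad j\in J$$

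so $E^V$ has a local minimum inside each. These $m$ intervals lie in $[0,\infty)$, and they are disjoint because the intervals $[r_j,2r_j]$ are. ∎
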